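# Decomposable Markov decision processes with small components: a linear-time approximation scheme for long-run average reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decomposable Markov decision process, one action drives $M$ independent components whose rewards are added. We study the long-run average reward when three quantities are fixed: the number of states per component, the number of actions, and a lower bound on the nonzero transition probabilities. Component rewards lie in $[0,1]$. The components may all be different, and no ergodicity is assumed. We prove that, for every $\varepsilon>0$ and all large $M$, the optimal reward is within $\varepsilon M$ of the maximum of a bounded number of separable functions. Consequently, an $\varepsilon M$-optimal policy can be found in $O(M)$ arithmetic operations. Moreover, the fluid bound of Bertsimas and Mišić becomes accurate to $\varepsilon M$ in expectation, as the discount factor tends to one, once the components are grouped into random blocks of bounded size. Our constants are towers of exponentials in $1/\varepsilon$, and we show that tower-type growth of the block size is necessary.

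## 1. Introduction

Many Markov decision processes (MDPs) describe a large number of small systems that respond to one decision, such as customers who see the same price or devices that receive the same signal. Bertsimas and Mišić (2016) call these *decomposable MDPs*. The data of such a problem grow linearly in the number $M$ of components, while its state space grows exponentially. The central question is whether calculations on individual components suffice to control the whole system nearly optimally.

Bertsimas and Mišić approach this question with a fluid relaxation and prove that it dominates three other relaxations. Their optimality result requires the fluid solution to be achievable by a policy, and they show that this can fail. In fact, the bound can be wrong by a constant amount per component (Section 4.2).

Over a short horizon, the law of large numbers reduces the problem to choosing a sequence of actions in advance. Over an unbounded horizon this reduction fails. The controller can wait for rare events, single out individual components, and repeat an experiment until it succeeds.

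In this paper, we answer the question for long-run average reward. We fix the size of the components, the number of actions, and a lower bound on the nonzero probabilities, and we take rewards in $[0,1]$. Our contributions are as follows.

1. **Structure.** We define *plans*, which are short sequences of three kinds of operations followed by a periodic schedule. The value of a plan is a sum of single-component terms. For large $M$, one finite list of plans contains an $\varepsilon M$-optimal plan for every system (Theorem 1).
2. **Computation.** We obtain a deterministic linear-time additive approximation scheme. We also show that a random sample of bounded size determines the optimal reward per component, and that the fluid bound on random blocks of bounded size is nearly tight (Theorem 2).
3. **Limits.** For every $h$, we construct three-state components with $h+1$ actions for which the sample and block sizes must be towers of height $h$ (Theorem 3).

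These results are theoretical. The constants are enormous, and our policies may need exponentially many periods to reach their periodic phase. We do not claim that they are near-optimal at a fixed discount factor. Multiarmed bandits, in which the number of actions grows with $M$, are not covered.

Section 2 reviews earlier work. Section 3 defines plans, Section 4 states the guarantees, and Section 5 concludes. The proofs are in the electronic companion that follows.

## 2. Literature review

**Relaxations.** Lagrangian and approximate linear optimization methods give separable upper bounds (Adelman and Mersereau 2008), and the fluid formulation strengthens both. For systems coupled by budget constraints, such relaxations are asymptotically tight under ergodicity conditions, even with heterogeneous components (Zhang et al. 2025). A common action is a stronger coupling. We obtain tightness from separable *lower* bounds.

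**Mean-field limits.** Convergence to a deterministic control problem is known for finite-horizon and discounted criteria (Gast and Gaujal 2011). Anand and Qu (2024) give sampling guarantees for discounted problems with homogeneous agents. In our model, the deterministic limit is an MDP without observations. Its long-run value cannot be approximated by any algorithm (Madani et al. 2003), and it can be discontinuous in the nonzero probabilities (Gimbert and Oualhadj 2010). One therefore cannot simply round the components to finitely many types and pass to this limit.

Eventually periodic schedules are near-optimal for MDPs without observations (Chatterjee et al. 2022). The lanes in our proof of Proposition 7 are a finite analogue of the Blackwell–Sonin decomposition used in that work.

**Population control.** The closest earlier work asks whether arbitrarily many *identical* copies of an MDP can *all* be brought to a target with probability one. Bertrand et al. (2019) posed this question, Colcombet et al. (2021) proved it decidable, and Gimbert et al. (2024) proved it EXPTIME-complete. We use the algorithm of Colcombet et al. to compute one constant. We also use two ideas found in Gimbert et al.: moving components one at a time, and hiding real components among simulated ones.

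Those results depend only on which transitions are possible. With different components and additive rewards, the probabilities matter and the state cannot be compressed to a vector of counts. To our knowledge, no approximation scheme polynomial in $M$ was known for this problem.

## 3. Methodology

### 3.1. Problem definition

Component $m\in\{1,\dots,M\}$ has transition matrices $P^m_a$ and rewards $g^m(s,a)$, where $a$ ranges over a finite set $\mathcal A$. In each period $t=0,1,\dots$, the controller observes $\mathbf s(t)=(s^1(t),\dots,s^M(t))$, chooses one action $a(t)$, and earns $\sum_m g^m(s^m(t),a(t))$. The components then move independently.

Let $V_T^*(\mathbf s)$ be the optimal expected reward over $T$ periods, and let $J^*_\beta(\mathbf s)$ be the optimal value with discount factor $\beta$. The optimal long-run average reward, or *gain*, is
$$G^*(\mathbf s)=\lim_{T\to\infty}V^*_T(\mathbf s)/T=\lim_{\beta\uparrow1}(1-\beta)J_\beta^*(\mathbf s).$$

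Fix an integer $n$, the set $\mathcal A$ and a rational $p\in(0,1)$. A component is *admissible* if it has at most $n$ states, its rewards lie in $[0,1]$, and each transition probability is either zero or at least $p$. All components below are admissible. A *constant* is a number computable from $n$, $|\mathcal A|$ and $p$, and $C$ denotes a constant that may change between uses. We write $\exp^{(h)}$ and $\log^{(h)}$ for the $h$-fold iterated exponential and logarithm to base 2.

### 3.2. Reversible relations

The *graph* of a component records which transitions have positive probability under each action. There are finitely many graphs. Let $\Omega$ be the disjoint union of their state sets, and let $D=|\Omega|$. The state of any $k$ components is then a tuple in $\Omega^k$. For $X\subseteq\Omega$, let $\mathrm{post}_aX$ be the set of possible successors under $a$.

A target set *can be forced* if some policy reaches it with probability one. As in any finite MDP, this depends only on the graphs. We write $x\approx y$ if each of the tuples $x,y$ can be forced from the other.

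An action is *reversible at $x$* if $x$ can be forced from every possible successor. In that case every successor $y$ satisfies $y\approx x$, because the controller can return to $x$ and retry until $y$ occurs.

We sometimes give each coordinate a permanent label in $\{0,\dots,D\}$. A family of sets of labeled states defines a *uniform target*: the tuples whose coordinates all lie in a single member of the family.

**Proposition 1.** *There is a constant $B$ such that the following hold with $c=p^{B(D^B+1)}$.*

*(a) A uniform target can be forced from a tuple if and only if it can be forced from every subtuple of length less than $B$. Likewise, $x\approx y$ if and only if this holds for all corresponding subtuples of length less than $B$.*

*(b) If a target cannot be forced from a tuple of length at most $B$, every policy misses it with probability at least $c/p^B$. This remains true if the controller may choose admissible probabilities on the given graphs in each period.*

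*(c) An action is irreversible at a tuple if and only if it is irreversible at some subtuple of length less than $B$. Under any policy, the expected number of irreversible actions for $B$ given components is at most $C_0=D^B/c$.*

A relation $R\subseteq\Omega\times\Omega$ is *reversible* if $x\approx y$ for all tuples, of any length, with $(x_i,y_i)\in R$ for every $i$. Reversibility is preserved by taking subsets, inverses and compositions. Hence there is a largest reversible relation $E_X\subseteq X\times X$ containing the identity on $X$, and it is an equivalence relation.

We call its classes the *classes of $X$* and denote their number by $\operatorname{rk}X$. Any number of components occupying $X$ can be rearranged at will within these classes.

**Proposition 2.** *(a) If $X\subseteq X'$, then $\operatorname{rk}X\le\operatorname{rk}X'$. If the ranks are equal, intersection with $X$ is a bijection from the classes of $X'$ to those of $X$.*

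*(b) If $R$ is reversible with domain $X$ and range $Y$, their classes can be numbered so that $E_XRE_Y=\bigcup_iX_i\times Y_i$.*

*(c) In the setting of (b), let $R_0\subseteq\bigcup_iX_i\times Y_i$ meet every $X_i\times Y_i$, and let $e\in X_i\times Y_l$ with $i\ne l$. There are tuples $x\not\approx y$ of length less than $B$ with one coordinate pair equal to $e$ and all others in $R_0$.*

### 3.3. Serving one component

Fix $X$ with classes $X_1,\dots,X_k$. We wish to control one *tagged* component without lasting harm to the others.

A *crowd* is a finite collection of other components, labeled in $\{1,\dots,k\}$. It is *at home* if its labeled states all lie in $Q^X=\{(s,i):s\in X_i\}$. For a set $Q$ of labeled states, $jQ$ denotes the crowd with $j$ members at each element of $Q$. A *service* is a policy that stops with probability one, with the crowd at home.

Let $f_u(s,b)$ be the supremum over services of the expected payoff $u$ at the final tagged state, starting from tagged state $s$ and crowd $b$. In this definition, the controller may choose admissible probabilities for the crowd members in each period, while the tagged component keeps its own. If no service exists, set $f_u=-1$.

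Removing crowd members cannot decrease $f_u$, since they can be simulated. For $u$ with values in $[0,1]$, we can therefore define
$$(\Phi_Xu)(s)=\lim_{j\to\infty}f_{u\mathbf 1_X}(s,jQ^X)\quad(s\in X),\qquad(\Phi_Xu)(s)=0\quad(s\notin X).$$
This function is constant on each class and is at least $u$ on $X$.

**Proposition 3.** *For $\eta\in(0,1)$ there is a computable $j=j(\eta)\le\exp^{(2)}(C/\eta)$ such that the following hold for every $X$, every tagged component, every $u$ with values in $[0,1]$, and every tagged state $s\in X_i$. Let $v=\Phi_Xu$.*

*(a) For every crowd at home, with any fixed admissible probabilities, some service has expected payoff $u\mathbf 1_X$ at least $f_{u\mathbf 1_X}(s,jQ^X)-\eta$. In particular, $f_{u\mathbf 1_X}(s,jQ^X)\le v(s)+\eta$.*

*(b) Let $\varphi=v-\eta\mathbf 1_{\Omega\setminus X_i}$. If $b$ is at home and has at least $Dj$ members with each label, then $f_\varphi(s,b)\le v(s)$.*

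In part (b), the error is proportional to the probability that the tagged component leaves its class. This will let us add errors over many time intervals.

### 3.4. Plans

A *payoff* $u=(u^m)$ gives each component a function from its states to $[0,1]$. We use three kinds of operators, each acting on every component separately:

- **One action:** $(\Phi_au)^m=P^m_au^m$.
- **A rearrangement:** for reversible $R$, $(\Phi_Ru)^m(s)=\max\{u^m(s'):(s,s')\in R\}$, where an empty maximum is zero.
- **A round of services:** $(\Phi_Xu)^m=\Phi_Xu^m$, with component $m$ tagged.

For a nonempty finite word $w$ of actions, let $\gamma^m_w(s)$ be the gain of component $m$ from state $s$ when $w$ is repeated forever. A *plan* $\pi$ consists of operators $\Phi_1,\dots,\Phi_l$ and a word $w$. Its payoff is $u_\pi=\Phi_1\cdots\Phi_l\gamma_w$, and its *size* is $\max\{l,|w|\}$. Define
$$W_L(\mathbf s)=\max_{\pi\text{ of size at most }L}\ \sum_{m=1}^Mu^m_\pi(s^m).$$
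The list of plans does not depend on the system, and $u^m_\pi$ depends only on the data of component $m$.

**Proposition 4.** *For all $M$, $L$ and $\mathbf s$, we have $W_L(\mathbf s)\le G^*(\mathbf s)$.*

## 4. Performance guarantees

### 4.1. Near-optimality of plans

**Theorem 1.** *There are a constant $C$ and an integer $h$, the latter depending only on $n$ and $|\mathcal A|$, with the following property. For every rational $\varepsilon\in(0,1)$, one can compute $L,M_0\le\exp^{(h)}(C/\varepsilon)$ such that every system of $M\ge M_0$ admissible components satisfies*
$$V_T^*(\mathbf s)\le T\,(W_L(\mathbf s)+\varepsilon M)+M_0M\qquad\text{for all }T\text{ and }\mathbf s.$$
*In particular,*
$$W_L(\mathbf s)\le G^*(\mathbf s)\le W_L(\mathbf s)+\varepsilon M.$$

The proof measures time by irreversibility. Fix a deterministic policy. Let $d_t$ be $M^{-B}$ times the number of ordered $B$-tuples of distinct components for which $a(t)$ is irreversible, and put $d(\sigma,\tau)=\sum_{\sigma\le t<\tau}d_t$. By Proposition 1(c),
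$$\mathbb E\,d(0,\infty)\le C_0.\tag{1}$$
On this clock, every policy has bounded expected duration.

Write $\langle u\rangle_t=M^{-1}\sum_mu^m(s^m(t))$. Let $X_t(\rho)$ be the set of states occupied by at least $\rho M$ components at time $t$. The notation $o(1)$ refers to $M\to\infty$ and is uniform over systems, policies, initial states and times.

The first step compares a short interval on the clock with two operators.

**Proposition 5.** *For $\lambda,\varepsilon\in(0,1)$ there is $\delta=\delta(\lambda,\varepsilon)\in(0,\lambda/D]$ with the following property. Fix $\rho\in(0,\delta]$, a payoff $u$ and a finite stopping time $\sigma$. With probability $1-o(1)$, for every $\tau\ge\sigma$ satisfying*
$$d(\sigma,\tau)\le\delta,\qquad\operatorname{rk}X_t(\lambda)=\operatorname{rk}X_t(\rho)\ \text{ for }t\in\{\sigma,\tau\},$$
*there are a set $X$ and a reversible relation $R$ such that*
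$$\langle u\rangle_\tau\le\langle\Phi_X\Phi_Ru\rangle_\sigma+\varepsilon\,d(\sigma,\tau)+5D\rho.$$

The second step compresses an arbitrarily long history into boundedly many operators.

**Proposition 6.** *For every $\varepsilon\in(0,1)$ and $L_0$ there is $L$ such that, for each fixed time $T$, with probability at least $1-\varepsilon-o(1)$,*
$$W_{L_0}(\mathbf s(T))\le W_L(\mathbf s(0))+4\varepsilon M.$$

The third step bounds the reward earned by reversible actions.

**Proposition 7.** *For every $\varepsilon\in(0,1)$ there are $L_0$ and $H$ with the following property. Suppose that $Y_0\ne\emptyset$, that $Y_{r+1}=\mathrm{post}_{a_r}Y_r$, and that $a_r$ is reversible at every tuple over $Y_r$, for $0\le r<H$. Then, from any system state $\mathbf s$, the components that start in $Y_0$ earn at most $H(W_{L_0}(\mathbf s)+(3D+1)\varepsilon M)$ in expectation under $a_0\cdots a_{H-1}$.*

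### 4.2. Computation and comparison to the fluid bound

The fluid bound $Z^*_\beta$ of Bertsimas and Mišić optimizes over the time-dependent state–action probabilities of each component. These must satisfy that component's flow equations, and the action probabilities must agree across components. They prove that $J^*_\beta\le Z^*_\beta$.

This bound can be far from tight. Suppose each component tosses one fair coin and the controller then announces heads or tails. A component earns 1 forever if the announcement matches its coin, and 0 otherwise. The fluid solution can match every coin, so $(1-\beta)Z_\beta^*\to M$, whereas $G^*=M/2+O(\sqrt M)$.

Any block of components can be treated as one larger component. Part (c) below shows that blocks of bounded size remove such gaps.

**Theorem 2.** *Fix $n$, $\mathcal A$, $p$ and a rational $\varepsilon\in(0,1)$. There is a computable $k_0$, bounded by a tower as in Theorem 1, such that the following hold for every system of admissible components.*

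*(a) A deterministic algorithm, using $O(M)$ arithmetic operations, computes $G^*(\mathbf s)$ to within $\varepsilon M$ and returns a policy with gain at least $G^*(\mathbf s)-\varepsilon M$. The policy may randomize and needs $O(M)$ operations per period.*

*(b) Let $k_0\le k\le M$, and let $G_K^*$ be the optimal gain of a uniformly random set $K$ of $k$ components. With probability at least $1-\varepsilon$, we have $|G_K^*/k-G^*(\mathbf s)/M|\le\varepsilon$.*

*(c) Suppose also that $k$ divides $M$. The fluid bound $Z^{(k)}_\beta$ for a uniformly random partition into blocks of size $k$ satisfies*
$$G^*(\mathbf s)\le\mathbb E\Big[\limsup_{\beta\uparrow1}(1-\beta)Z^{(k)}_\beta\Big]\le G^*(\mathbf s)+\varepsilon M.$$

### 4.3. Necessity of large constants

**Theorem 3.** *For every $h\ge1$ there are systems with $h+1$ actions and $M=(h+1)N$ components, each with at most three states and transition probabilities in $\{0,\frac12,1\}$, such that for all large $N$ and all $L$,*
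$$G^*(\mathbf s)-W_L(\mathbf s)\ge\frac{M}{5(h+1)\log^{(h)}M}.$$
*For every large $k$ and all sufficiently large such $M$ divisible by $k$, both $\mathbb E\,G_K^*/k$ and $\liminf_{\beta\uparrow1}(1-\beta)Z_\beta^{(k)}/M$ exceed $G^*(\mathbf s)/M$ by at least $1/(6(h+1)\log^{(h)}k)$.*

The threshold $M_0$ must also depend on $p$. Consider coins that start at tails. One action tosses all coins fairly but destroys each with probability $p\le1/3$. The other action ends play, after which each surviving head earns 1 forever.

For fixed $p$, only boundedly many tosses matter up to any given accuracy. Hence $G^*/M\le1/2+o(1)$, and by Proposition 4 every plan has payoff at most $1/2$ per coin. For fixed $M$ and $p\to0$, however, waiting for all heads gives $G^*/M\to1$.

## 5. Conclusion

For a fixed action set and admissible components, the optimal gain is nearly a maximum of finitely many separable functions. The reason is that a policy may run for an arbitrarily long time, but can take only a bounded expected number of irreversible actions for any small group of components. Theorem 3 concerns plans, samples and blocks. It leaves open whether another algorithm has a better dependence on $\varepsilon$.

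---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

**Part (a).** A policy for a tuple gives a policy for any subtuple, by simulating the missing coordinates. The count vectors from which a given uniform target can be forced therefore form a downward closed set. By Dickson's lemma, its complement has finitely many minimal elements. There are finitely many uniform targets, so we can take $B\ge2$ larger than the sizes of all these elements. The assertion about $\approx$ follows by labeling each coordinate with its destination.

To compute $B$, we use the following result of Colcombet et al. (2021, proof of Theorem 2.3, Lemmas 4.2–4.4). Given a finite MDP and a target state, one can compute the set of count vectors from which all copies can be brought to that state with probability one. The output is a finite union of sets $\{z:z\le\bar z\}$, where $\bar z$ may have infinite entries.

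To apply this result, add absorbing success and failure states. For each member of the family defining the target, add an action that sends this member to success and all other labeled states to failure. The minimal elements above can be read from the output.

**Part (b).** The choice of probabilities can be restricted to the vertices of the relevant polytopes, so the MDP is finite. Take a stationary deterministic policy that maximizes the probability of reaching the target. Since this probability is less than one, some path of length less than $D^B$ avoids the target and ends in a state from which the policy never reaches it. This path has probability at least $p^{BD^B}=c/p^B$.

**Part (c).** The first assertion follows by applying (a) to the successors of the tuple. By (b), after an irreversible action at a $B$-tuple $x$, these components never return to $x$ with conditional probability at least $c$. Thus each of the $D^B$ possible tuples accounts for at most $1/c$ irreversible actions in expectation. $\square$

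### EC.1.2. Proof of Proposition 2

**Part (a).** The restriction of $E_{X'}$ to $X$ is reversible and contains the identity, so it lies in $E_X$. Each class of $X'$ therefore meets at most one class of $X$. Every class of $X$ meets some class of $X'$, and both assertions follow.

**Part (b).** By maximality, $RE_YR^{-1}\subseteq E_X$ and $R^{-1}E_XR\subseteq E_Y$. Hence two pairs in $R$ begin in the same class exactly when they end in the same class. Thus $R$ induces the required bijection of classes.

**Part (c).** Write $e=(s,s')$ and choose $s''\in X_l$. Suppose that $x\approx y$ whenever one coordinate pair is $e$ and all others lie in $R_0$.

Start from $(s,z)$, where $z$ is any tuple over $X$. Use $E_X$ to move the coordinates of $z$ into the domain of $R_0$. Apply the supposed equivalence, and then use $\bigcup_iY_i\times X_i$ to reach $(s'',z)$. This shows that $(s,z)\approx(s'',z)$ for every $z$.

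By changing one coordinate at a time, we see that the identity on $X$ together with $(s,s'')$ is reversible. This contradicts $i\ne l$. Inequivalent tuples of the stated form therefore exist, and Proposition 1(a) shortens them. The pair $e$ survives the shortening because $R_0$ is reversible. $\square$

### EC.1.3. Proof of Proposition 3

#### EC.1.3.1. Proof of Part (a)

We will find a range of crowd sizes over which the value is nearly constant. An optimal service in that range will then yield a service for every crowd.

Replace $u$ by $u\mathbf 1_X$ and write $f=f_u$. This is the value of a finite stopping problem with nonnegative payoff. Whenever $f\ge0$, there is an optimal service, and $f$ is a martingale along it.

**Step 1: choice of scales.** There are at most $N=D2^{D^2}$ pairs $(s,Q)$. Set
$$\kappa=\frac{cp^N}{12N},\qquad\xi_0=\kappa^{N^2+1}\eta,\qquad j_0=\Big\lceil\frac{4BD^3}{p\xi_0}\Big\rceil,\qquad j_{r+1}=j_r^5,$$
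and let $j(\eta)=j_{\lceil2N/\xi_0\rceil}$.

Each sequence $f(s,j_rQ)$ is nonincreasing and lies in $[-1,1]$. Hence there are consecutive terms $j_-\le j(\eta)$ and $j_+=j_-^5$ between which none of these sequences drops by more than $\xi_0$.

One of the intervals $(\kappa^{r+1}\eta,\kappa^r\eta]$, $0\le r\le N^2$, contains no difference of two values $f(s,j_-Q)$. Write it as $(\xi,\xi/\kappa]$, so that $\xi_0\le\xi\le\kappa\eta$. The values then form clusters of diameter at most $\xi$.

Let $F(s,Q)$ be the largest value in the cluster of $f(s,j_-Q)$. Then $F$ is nonincreasing in $Q$, its distinct values differ by more than $\xi/\kappa$, and
$$F(s,Q)-2\xi\le f(s,j_+Q)\le f(s,j_-Q)\le F(s,Q).\tag{EC.1}$$

**Step 2: reaching an exit.** Put $\xi'=11\xi/c$. Call $(s',Q')$ an *exit for $\alpha$* if one of the following holds:

- (i) $Q'\subseteq Q^X$ and $u(s')\ge\alpha-\xi'$.
- (ii) For some action $a$, with $s''$ the random successor of $s'$, the variable $F(s'',\mathrm{post}_aQ')$ is nonnegative, has mean at least $\alpha-\xi'$, and can exceed $\alpha$.

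Suppose that $\alpha=F(s,Q)\ge0$. We claim that, from $s$ and any crowd supported on $Q$, one can force a position with tagged state $s'$ and crowd supported on $Q'$, for some exit $(s',Q')$ for $\alpha$.

Run an optimal service from $(s,j_+Q)$, with tagged state $s_t$ and value $f_t$. Let $Q_t$ be the set of labeled states with at least $j_-^2$ members, and $Q^+_t$ the set of those with at least $Dj_-^2$ members. Then
$$f_t\le F(s_t,Q_t)\le F(s_t,Q_t^+),\qquad Q^+_{t+1}\subseteq\mathrm{post}_{a(t)}Q_t.\tag{EC.2}$$

Select a subcrowd $j_-Q$ uniformly at random, independently of the trajectory. Let $\zeta$ be any stopping time no later than the end of the service. At most $D^3j_-^2$ members lie outside $Q^+_\zeta$. A selected member does so with probability at most $D^3j_-^3/j_+\le\xi$. Otherwise the selected subcrowd is contained in $j_+Q_\zeta^+$.

One service for the subcrowd is to follow the large service until $\zeta$ and then continue optimally. By (EC.1),
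$$\alpha\ge f(s,j_-Q)\ge\mathbb EF(s_\zeta,Q_\zeta^+)-3\xi.$$
Since $\mathbb Ef_\zeta\ge\alpha-2\xi$, the nonnegative difference $F(s_\zeta,Q^+_\zeta)-f_\zeta$ has mean at most $5\xi$. Apply this to the first time the difference exceeds $10\xi/c$. With probability at least $1-c/2$, we have throughout the service
$$F(s_t,Q_t)=F(s_t,Q_t^+)\le f_t+10\xi/c,\tag{EC.3}$$
where the equality follows from (EC.2) and the separation of the values of $F$.

Now let $\zeta$ be the first time that the service stops or chooses an action for which some tagged successor $s''$ has $F(s'',\mathrm{post}_aQ_t)<\alpha$. On the event (EC.3), induction using (EC.2) gives $F(s_\zeta,Q_\zeta)\ge\alpha$. Thus $f_\zeta\ge\alpha-10\xi/c$. If the service stops at $\zeta$, then $(s_\zeta,Q_\zeta)$ satisfies (i).

Otherwise, by Chebyshev's inequality, the next crowd contains $j_-\,\mathrm{post}_aQ_\zeta$ with probability at least $1-4D^2/(pj_-^2)\ge1-\xi$. It follows that $F(s'',\mathrm{post}_aQ_\zeta)$ is nonnegative and has mean at least $f_\zeta-\xi\ge\alpha-\xi'$. With probability at least $p$, it is less than $\alpha-\xi/\kappa$. Since $p\xi/\kappa>\xi'$, another outcome must exceed $\alpha$. Hence (ii) holds.

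Any crowd of fewer than $B$ members supported on $Q$ can be hidden at random in $j_+Q$. By the same counting as before, it lies in $Q_\zeta$ except with probability at most $\xi$. It therefore reaches an exit with probability at least $1-c/2-\xi>1-c$, and Proposition 1(b) shows that an exit can be forced.

The exits define a uniform target when the tagged component has label 0. Proposition 1(a) extends the claim to crowds of every size, with any admissible probabilities.

**Step 3: the service.** Start from $(s,Q^X)$ and force an exit. At an exit of type (i), stop. At an exit of type (ii), play its action and begin a new round from $(s'',\mathrm{post}_aQ')$.

Each such action increases $\alpha$ with probability at least $p$, and $\alpha$ takes at most $N$ values. The expected number of rounds is therefore at most $Np^{-N}$. Each round loses at most $\xi'$ in expectation, so the expected payoff is at least
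$$F(s,Q^X)-Np^{-N}\xi'\ge f(s,j(\eta)Q^X)-\eta.$$
Applying this to arbitrarily large crowds proves the last assertion. $\square$

#### EC.1.3.2. Proof of Part (b)

The crowd $b$ can be rearranged reversibly so that it contains $jQ^X$. Hence $f_{u\mathbf 1_X}(s,b)\le v(s)+\eta$. Two consecutive services form a service, so also
$$f_v(s,b)\le f_{u\mathbf 1_X}(s,b)\le v(s)+\eta.$$

Suppose that some service has $\mathbb E\varphi>v(s)$. Since $\varphi=v(s)$ on $X_i$, this service ends outside $X_i$ with positive probability. Conditionally on that event, the mean of $v$ exceeds $v(s)+\eta$.

Whenever the service ends inside $X_i$, restore the initial position using $E_X$ and repeat it. The resulting service has $\mathbb Ev>v(s)+\eta$, a contradiction. $\square$

### EC.1.4. Proof of Proposition 4

We will execute the operators of a plan in order and then repeat its word.

Fix $\eta\in(0,1)$. In each $\Phi_X$, replace the limit by its term at $j=j(\eta)$. All operators are monotone, so this can only increase the plan's payoff. We show that each resulting operator $\Phi$ can be executed in almost surely finite time, so that every component ends with expected payoff $u^m$ at least $(\Phi u)^m(s^m)-\eta$.

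For $\Phi_a$, play $a$. For $\Phi_R$, force all components in the domain of $R$ to their best related states and ignore the others.

For $\Phi_X$, call the components in $X$ active. Serve them one after another using Proposition 3(a), with the other active components as the crowd, labeled by their current classes. A component whose own service ends outside $X$ becomes inactive. No active component changes class as a result of another's service, and the service values are constant on classes. Finally, use $E_X$ to restore each active component to the state in which its own service ended.

The policy has gain at least $\sum_mu_\pi^m(s^m)-L\eta M$. Letting $\eta\to0$ proves the result. $\square$

### EC.1.5. Proof of Proposition 5

We will show that few components change class, and then compare each component with a tagged component in a random crowd.

We use the following estimate twice. If $Z$ is a supermartingale in $[0,1]$ with predictable decrements $\Delta_t$, then
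$$\mathbb E_tZ_{t+1}^2\ge Z_t^2-2\Delta_t+\operatorname{Var}_tZ_{t+1}.$$
Summing shows that its martingale part has second moment at most 3. Martingale parts driven by disjoint sets of components are orthogonal, and Doob's inequality controls their sums at all times simultaneously.

**Step 1: few components change class.** For $e\in\Omega^2$, let $\nu(e)$ be the fraction of components with $(s^m(\sigma),s^m(\tau))=e$. Write $d=d(\sigma,\tau)$. If $x\not\approx y$ have length at most $B$, components that move from $x$ to $y$ must undergo an irreversible action. Sampling $B$ components independently gives
$$\prod_i\nu(x_i,y_i)\le d+B^2/M.\tag{EC.4}$$

Require $\delta\le\frac12(\lambda/D)^B$. By (EC.4) and Proposition 1(a), the relation $R_0=\{e:\nu(e)\ge\lambda/D\}$ is reversible for large $M$.

Put $X=X_\sigma(\rho)$ and $Y=X_\tau(\rho)$. The domain of $R_0$ lies between $X_\sigma(\lambda)$ and $X$, and its range lies between $X_\tau(\lambda)$ and $Y$. By the rank hypothesis and Proposition 2(a,b),
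$$R=E_XR_0E_Y=\bigcup_iX_i\times Y_i$$
is reversible with domain $X$ and range $Y$. Moreover, $R_0$ meets every $X_i\times Y_i$, and every $X_i$ holds at least $\lambda M$ components at time $\sigma$.

Apply (EC.4) to the tuples in Proposition 2(c). The fraction $\mu$ of components whose pair lies outside $R$ satisfies
$$\mu\le2D\rho+D^2(D/\lambda)^B(d+B^2/M).\tag{EC.5}$$

**Step 2: marking.** At time $\sigma$, mark all components outside $X$. At each time $t\ge\sigma$, before the transition, check whether $a(t)$ is irreversible for the tuple of unmarked components. If so, mark a group of at most $B$ of them for which it is irreversible, and repeat the check. Thus the unmarked components have jointly undergone only reversible actions since $\sigma$.

For each group, consider the maximal probability of returning from its current position to its position at time $\sigma$. This is a supermartingale. When the group is marked, the two positions are equivalent. By Proposition 1(b), the conditional mean after the next transition is at most $1-c$.

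The groups are disjoint, so the sum of their martingale parts, each started at its marking time, has second moment at most $3M$. With probability $1-o(1)$, this sum is $o(M)$ at all times.

Suppose that $G$ groups are marked before time $\tau$. At least $G-\mu M$ of them have all their pairs in $R$, and these have return probability one at time $\tau$. Hence
$$G-\mu M\le(1-c)G+o(M).$$

At time $\tau$, also mark every remaining component whose pair lies outside $R$. By (EC.5), the total marked fraction $q$ satisfies, for large $M$,
$$q\le\mu+B(\mu+o(1))/c\le K_\lambda(d+\rho),\qquad K_\lambda=C\lambda^{-B}\ge1.\tag{EC.6}$$

**Step 3: comparison with a service.** Let $\eta=\varepsilon/(2K_\lambda)$, $j=j(\eta)$ and $v=\Phi_X\Phi_Ru$. At time $\sigma$, draw a crowd $I$ by choosing $Dj$ components uniformly from each class of $X$. Independently draw a uniform component $m$. Discard the draw if $m\in I$ or $s^m(\sigma)\notin X$. This has probability at most $D\rho+o(1)$.

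Suppose that $s^m(\sigma)\in X_i$, and let $\varphi=v^m-\eta\mathbf 1_{\Omega\setminus X_i}$. Consider
$$Z_t=f_\varphi(s^m(t),s^I(t)),$$
stopped when a member of $I$ is first marked. Until then the crowd can always be forced home, so $Z$ is a supermartingale in $[-1,1]$. Proposition 3(b) gives $Z_\sigma\le v^m(s^m(\sigma))$.

Two independent draws share a component with probability $o(1)$. The average of the martingale parts over all draws is therefore $o(1)$ at all times, with probability $1-o(1)$. Although $R$ is not known at time $\sigma$, there are finitely many possibilities, and we take a union bound. Counting discarded draws as zero, the average of $Z_\tau$ is at most $\langle v\rangle_\sigma+o(1)$.

We now bound $Z_\tau$ from below. Write $u_\tau=u^m(s^m(\tau))$.

- Suppose $m$ is unmarked. At the stopping time, or at $\tau$ if that is earlier, $m$ and $I$ can be forced back to their positions at $\sigma$. The pair of $m$ lies in $R$, so $Z_\tau\ge v^m(s^m(\sigma))\ge u_\tau$.
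- Suppose $m$ is marked, no member of $I$ is marked, and $s^m(\tau)\in Y_l$. The relation $R^{-1}$ brings the crowd home and $m$ into $X_l$. Hence $Z_\tau\ge u_\tau-\eta$.
- In the remaining cases, $Z_\tau\ge u_\tau-2$. Here either $s^m(\tau)\notin Y$, or both $m$ and a member of $I$ are marked. By independence of the draw, these cases have probability at most $D\rho+D^2jq^2/\lambda$.

Averaging gives
$$\langle u\rangle_\tau\le\langle v\rangle_\sigma+\eta q+2D^2jq^2/\lambda+3D\rho+o(1).$$
Choose
$$\delta=\min\Big\{\tfrac12(\lambda/D)^B,\ \frac{\varepsilon\lambda}{8D^2jK_\lambda^2}\Big\}.$$
Since $d+\rho\le2\delta$, (EC.6) bounds the two terms involving $q$ by $\varepsilon(d+\rho)$ in total. The result follows for large $M$. $\square$

### EC.1.6. Proof of Proposition 6

We will cut $[0,T]$ into a bounded number of intervals and replace each by at most two operators.

Let $C_1=C_0/\varepsilon$. By (1), the event $d(0,T)\le C_1$ has probability at least $1-\varepsilon$, and we work on this event. Set $\lambda_1=1/D$ and $N_1=1$. For $k=1,\dots,D$, define
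$$\delta_k=\delta(\lambda_k,\varepsilon/C_1),\qquad N_{k+1}=2N_k+\lceil C_1/\delta_k\rceil,\qquad\lambda_{k+1}=\min\Big\{\delta_k,\frac{\varepsilon}{5D^2N_{k+1}}\Big\}.$$
Put $N=2N_{D+1}$, $L=L_0+3N$ and $\delta_0=\frac12(\varepsilon/(ND^2))^B$.

**Checkpoints.** The checkpoints are $0$, $T$, and both $t$ and $t+1$ whenever $t<T$ and
$$\lfloor d(0,t+1)/\delta_0\rfloor>\lfloor d(0,t)/\delta_0\rfloor.$$
They are stopping times, because $d_t$ is known at time $t$. There are at most $2C_1/\delta_0+2$ of them.

Consecutive checkpoints $\sigma<\tau$ satisfy either $\tau=\sigma+1$ or $d(\sigma,\tau)<\delta_0$. In the first case, Chebyshev's inequality gives $\langle u\rangle_\tau\le\langle\Phi_{a(\sigma)}u\rangle_\sigma+o(1)$ with probability $1-o(1)$. In the second case, (EC.4) shows that $R=\{e:\nu(e)\ge\varepsilon/(ND^2)\}$ is reversible for large $M$. Hence $\langle u\rangle_\tau\le\langle\Phi_Ru\rangle_\sigma+\varepsilon/N$.

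By a union bound, we may assume these estimates for all checkpoints and all payoffs of plans of size at most $L$. We may likewise assume the conclusion of Proposition 5 for each choice $(\lambda,\rho)=(\lambda_k,\lambda_{k+1})$, with accuracy $\varepsilon/C_1$. The rest of the argument is deterministic.

**Windows.** We partition the checkpoints into intervals, called windows, in $D$ stages. Stage $k$ begins with at most $N_k$ *runs* of consecutive uncovered checkpoints, all satisfying $\operatorname{rk}X_t(\lambda_k)\ge k$. At stage 1, all checkpoints form one run.

Call a checkpoint in a run *low* if $\operatorname{rk}X_t(\lambda_{k+1})=k$. Its two ranks are then equal. In each run, take the first low checkpoint $\sigma$ and the last low checkpoint $\tau\ge\sigma$ with $d(\sigma,\tau)\le\delta_k$. Make $[\sigma,\tau]$ a window, and repeat from the next low checkpoint. Proposition 5 applies to every such window.

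Successive windows in a run begin more than $\delta_k$ apart on the clock. Stage $k$ therefore creates at most $N_k+C_1/\delta_k$ windows. The uncovered checkpoints form at most $N_{k+1}$ runs and satisfy $\operatorname{rk}X_t(\lambda_{k+1})\ge k+1$, as the next stage requires. No rank exceeds $D$, so every checkpoint is eventually covered. There are at most $\sum_kN_{k+1}\le N$ windows.

**Assembly.** Start with the payoff of a plan attaining $W_{L_0}(\mathbf s(T))$, and work backward. Each window adds two operators, and each link between consecutive windows adds one. The resulting plan has size at most $L$. Its total loss per component is at most
$$\frac{\varepsilon}{C_1}d(0,T)+\sum_{k=1}^D5D\lambda_{k+1}N_{k+1}+N\cdot\frac\varepsilon N+o(1)\le3\varepsilon+o(1),$$
which is at most $4\varepsilon$ for large $M$. $\square$

### EC.1.7. Proof of Proposition 7

We will find parts of the word that can be repeated forever with little loss.

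The relation of possible transitions from $Y_r$ to $Y_{r+1}$ is reversible. By Proposition 2(b), a component $m$ that starts in $Y_0$ lies at time $r$ in a definite class $Y^m_r$ of $Y_r$. All sums below are over these components.

The relation joining corresponding classes of $Y_0$ and $Y_r$ is also reversible. With $W=W_{L_0}(\mathbf s)$, we therefore have
$$\sum_m\max_{s\in Y_r^m}\gamma_w^m(s)\le W\qquad\text{whenever }|w|\le L_0.\tag{EC.7}$$

Let $\mathcal R^m(s;r,r')$ be the expected reward of $a_r\cdots a_{r'-1}$ from $s$, and put
$$U(r,r')=\sum_m\max_{s\in Y^m_r}\mathcal R^m(s;r,r').$$
The function $U$ is subadditive over adjacent intervals and is at most $(r'-r)M$.

Say that $[r,r']$ *has $k$ lanes* if there are $k$ states in $Y_r$ whose sets of possible positions at time $r'$ are pairwise disjoint. These sets are then disjoint at all intermediate times, and we call them lanes. Each lane lies in one class.

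We prove by downward induction on $k$ that there is an integer $b_k$ such that, if $L_0\ge b_k$, every interval with $k$ lanes satisfies
$$U(r,r')\le(r'-r)(W+\varepsilon_kM)+b_kM,\qquad\varepsilon_k=3(D+1-k)\varepsilon.\tag{EC.8}$$
For $k=D+1$ this is vacuous, and we take $b_{D+1}=1$. Assume it for $k+1$, and fix an interval with $k$ lanes.

**Short blocks.** Divide the interval into blocks of length $b=\lceil b_{k+1}/\varepsilon\rceil$. A block with $k+1$ lanes has $U\le b(W+(\varepsilon_{k+1}+\varepsilon)M)$. Call every other block *mixing*.

Over a mixing block, any two states in one lane have a common possible destination. Otherwise they would give $k+1$ lanes, together with one state from each other lane. For the same reason, every state of the current set $Y_r$ outside the lanes can enter a lane.

Each such path has probability at least $p^b$. Put $J=\lceil p^{-b}/\varepsilon\rceil$. After $J$ mixing blocks, a component lies outside the lanes with probability at most $\varepsilon$. After $J$ mixing blocks, its laws from any two states of one lane are also within $\varepsilon$ in total variation.

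**Long blocks.** Group $\lceil2J/\varepsilon\rceil$ short blocks into a long block, of length $b'$. If it contains fewer than $2J$ mixing blocks, then
$$U\le b'(W+(\varepsilon_{k+1}+2\varepsilon)M).\tag{EC.9}$$
Call every other long block *forgetful*.

Suppose that $[r_1,r_2]$ begins with a forgetful block, has length at most $L_0$, and has the same ordered list of lanes at both ends. Use the first $J$ mixing blocks to enter a lane, and the next $J$ to forget the position within it. For $s\in Y^m_{r_1}$, this gives
$$\mathcal R^m(s;r_1,r_2)\le\max_{\text{lanes }\Lambda\subseteq Y^m_{r_1}}\ \min_{z\in\Lambda}\mathcal R^m(z;r_1,r_2)+b'+2\varepsilon(r_2-r_1).$$
The word $w=a_{r_1}\cdots a_{r_2-1}$ maps each lane into itself. The minimum above is therefore at most $|w|\gamma_w^m(z)$ for every $z\in\Lambda$. By (EC.7),
$$U(r_1,r_2)\le(r_2-r_1)(W+2\varepsilon M)+b'M.\tag{EC.10}$$

**Segments.** Group $\lceil2(D+1)^D/\varepsilon\rceil$ long blocks into a segment, and let $b_k$ be its length. Scan each segment from the left.

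At a block that is not forgetful, use (EC.9). At a forgetful block, jump to the last long-block boundary in the segment that has the same list of lanes, using (EC.10) if the jump is nontrivial. Then bound the next long block, if there is one, by $b'M$.

There are at most $(D+1)^D$ lists of lanes, and each starts at most one jump. The extra cost per segment is at most $2(D+1)^Db'M\le\varepsilon b_kM$. A final incomplete segment costs at most $b_kM$. This proves (EC.8).

Every interval has one lane. Taking $L_0=b_1$ and $H=\lceil b_1/\varepsilon\rceil$ completes the proof. $\square$

### EC.1.8. Proof of Theorem 1

Proposition 4 gives the lower bound. For the upper bound, take $L_0$ and $H$ from Proposition 7 and then $L$ from Proposition 6. It suffices to consider deterministic policies.

Fix a block of periods $[t,t+H)$. Let $Y_0=X_t(\varepsilon/D)$ and $\omega=\varepsilon p^H/(2D)$. Generate the transitions in this block from independent uniform random variables. The same variables define a trajectory for each of the $|\mathcal A|^H$ words, and the actual trajectory is one of these.

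By Chebyshev's inequality and a union bound, the following hold for every word with conditional probability $1-o(1)$:

- The total reward exceeds its expectation by at most $\varepsilon HM$.
- At each step $r\le H$, every state in the successor set $Y_r$ of $Y_0$ is occupied by at least $\omega M$ components.

Suppose also that $d_{t+r}<\omega^B/2$ for all $r<H$. Then $a(t+r)$ is reversible at every tuple over $Y_r$. Otherwise Proposition 1(c) would give $d_{t+r}\ge\omega^B-B^2/M$, which is impossible for large $M$.

At most $\varepsilon M$ components start outside $Y_0$. Propositions 7 and 6 now show that, for large $M$, the expected reward of the block is at most
$$H(W_L(\mathbf s)+C\varepsilon M)+HM\cdot\mathbb P\big(d(t,t+H)\ge\omega^B/2\big).$$
By (1), these probabilities sum to at most $2C_0\omega^{-B}$ over disjoint blocks. Allowing for a final incomplete block, we obtain
$$V_T^*(\mathbf s)\le T(W_L(\mathbf s)+C\varepsilon M)+H(1+2C_0\omega^{-B})M.$$
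Rescaling $\varepsilon$ and enlarging $M_0$ gives the stated inequality.

It remains to bound the parameters. All are explicit once $B$ is known. Each of the $D$ stages in Section EC.1.6 adds a bounded number of exponentials, through $j(\eta)$. The same holds for each of the $D$ stages in Section EC.1.7. There are at most $C^L$ plans of size at most $L$.

Every $o(1)$ term comes from an explicit counting or second-moment bound. Thus $M_0$ can be taken polynomial in the number of plans, the number of checkpoints, $|\mathcal A|^H$, the crowd sizes and the reciprocals of the tolerances. This gives a tower of height $O(D)$. Since $D\le n^22^{n^2|\mathcal A|}$, the height can be chosen independently of $p$. $\square$

### EC.1.9. Proof of Theorem 2

We prove each part with error a constant multiple of $\varepsilon$, which suffices after rescaling.

**Part (a).** If $M<M_0$, solve the MDP exactly. Otherwise evaluate every plan of size at most $L$, using the finite versions of $\Phi_X$ from Section EC.1.4 with $\eta=\varepsilon/L$. For each component, this requires a bounded number of computations on MDPs of bounded size.

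Let $\widetilde W$ be the best total. The policy of Section EC.1.4 for the best plan has gain at least $\widetilde W-\varepsilon M$. Also, $\widetilde W\ge W_L\ge G^*-\varepsilon M$. This proves both accuracy claims.

The tables $F$ and the exits used in the services also come from MDPs of bounded size. The only remaining task is to force uniform targets. In a finite MDP, this is achieved by choosing uniformly among the actions after which the target can always still be forced (see Gimbert et al. 2024, Lemma 2). By Proposition 1(a), these actions depend only on the counts of labeled states, truncated at $B$. They can therefore be found in $O(M)$ operations.

**Part (b).** Let $\Pi$ be the set of plans of size at most $L$, and take $k_0\ge\max\{M_0,|\Pi|/\varepsilon^3\}$. By Chebyshev's inequality, with probability at least $1-\varepsilon$, the sample mean of $u_\pi^m(s^m)$ is within $\varepsilon$ of its population mean for all $\pi\in\Pi$. Apply Theorem 1 to both the sample and the whole system.

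**Part (c).** The lower bound follows from $J^*_\beta\le Z^{(k)}_\beta$. For the upper bound, drop the requirement that action probabilities agree across blocks. The fluid problem then separates into the exact discounted problems of the blocks. Hence $\limsup_{\beta\uparrow1}(1-\beta)Z_\beta^{(k)}$ is at most the sum of their optimal gains. Each block is a uniform sample, so part (b) bounds the expectation of this sum. $\square$

## EC.2. Counterexample to show that tower-type growth is necessary

We prove Theorem 3 by describing an instance, bounding its plan values, and then giving a better policy.

### EC.2.1. Instance

The actions are $0,1,\dots,h$. There are $N$ components of each type $0,1,\dots,h$. A component of type 0 has one state and earns 1 exactly when action 1 is played.

A component of type $i\ge1$ is *cool*, *hot* or *broken*. It starts cool and earns 1 in each period in which it is not broken. Its transitions are as follows.

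- Action $i$ turns cool into hot, and hot into broken.
- Every other action turns hot into cool with probability $1/2$.
- If $i<h$, action $i+1$ turns broken into cool.

In all other cases the state is unchanged.

### EC.2.2. Bound

Consider a word $w$. If it omits action 1, then type 0 has gain zero. Otherwise let $i\ge1$ be its largest action. When $w$ is repeated, type $i$ is never repaired and eventually breaks, so it has gain zero from every state.

No operator increases a component's maximum payoff. Thus $W_L\le hN$ for all $L$, and Theorem 1 gives
$$G^*/M\le h/(h+1)+o(1).\tag{EC.11}$$

### EC.2.3. Policy

Let $\ell=4\lceil\log^{(h)}N\rceil$. Let $w_1$ consist of $\ell-1$ copies of action 0 followed by action 1. Given $w_i$ of length $\ell_i$, let $w_{i+1}$ consist of $\lceil2^{\ell_i/2}\rceil$ copies of $w_i$ followed by action $i+1$. For large $N$, induction gives $\ell_i\ge4\log^{(h+1-i)}N$.

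Repeat $w_h$, but postpone its last action by playing action 0 until all components of type $h$ are cool. These components never break. The expected delay per repetition is at most $4N2^{-\ell_h}\le1$. Action 1 therefore has long-run frequency at least $1/(\ell+h)$.

For $1\le i<h$, the action sequence is independent of the components of type $i$. Consecutive uses of action $i$ are separated by at least $\ell_i-1$ other actions. There are at most $\lceil2^{\ell_i/2}\rceil$ uses between repairs. At any time, such a component is thus broken with probability at most
$$\lceil2^{\ell_i/2}\rceil\,2^{1-\ell_i}\le4\cdot2^{-\ell/2}.$$
For large $N$, it follows that
$$G^*\ge N\Big(h+\frac1{\ell+h}-4h2^{-\ell/2}\Big)\ge hN+\frac{N}{5\log^{(h)}N}.$$
This proves the first assertion.

For any set of $k$ components, use the same policy with $k$ in place of $N$, adding simulated components of type $h$ until there are exactly $k$ of that type. Averaged over the population, the gain per component is at least
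$$\frac h{h+1}+\frac1{5(h+1)\log^{(h)}k}.$$
This is a lower bound on $\mathbb E\,G_K^*/k$. The law of the action sequence is the same for every set, so these policies also give a feasible solution of the fluid problem on blocks. Comparison with (EC.11) proves the second assertion. $\square$
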